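\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{The Hardness Threshold for\\ Coloring Resilient Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{prob}{Problem}
\newtheorem{fact}{Fact}


\begin{document}
\maketitle

\begin{abstract}
A graph is $r$-resiliently $k$-colorable if it stays $k$-colorable whenever at
most $r$ edges are added to it. Kun and Reyzin proved that $3$-coloring
$1$-resiliently $3$-colorable graphs is NP-hard, and that $k$-coloring is easy
once $r \geq \binom{k}{2}$. We show that their upper bound is exact: for every
fixed $k \geq 3$ and $r < \binom{k}{2}$, it is NP-hard to $k$-color an
$r$-resiliently $k$-colorable graph. This includes their open case $k=3$,
$r=2$. We then give a deterministic reduction which makes $3$-colorable graphs
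resilient, and which keeps the independence ratio small if it was small enough
to begin with. Combined with a hardness theorem from a 2026 preprint of OpenAI,
it shows that for the same $k$ and $r$ it is NP-hard to color with any constant
number of colors, and even to find an independent set containing any constant
fraction of the vertices.
\end{abstract}

\section{Introduction and related work}

One way to locate the point at which an NP-hard problem becomes tractable is to
strengthen the promise on its instances a step at a time. For graph coloring,
Kun and Reyzin~\cite{KR14} proposed to measure the promise by the number of
extra edges an instance can absorb. They call a graph \emph{$r$-resiliently
$k$-colorable} if no addition of $r$ edges destroys its $k$-colorability, and
they ask for which $k$ and $r$ such a graph can be $k$-colored efficiently.
Their main theorem is that the case $k=3$, $r=1$ is NP-hard. They also observe
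that greedy coloring succeeds when $r \geq \binom{k}{2}$. They leave open the
case $k=3$, $r=2$, and for general $k$ a gap between a linear lower bound and a
quadratic upper bound.

In this paper we close the gap for every fixed $k \geq 3$: the problem is
NP-hard for all $r < \binom{k}{2}$ (Theorem~\ref{thm:threshold}). The proof
starts from two published hardness results~\cite{KLS00,KOWZ23}. It rests on a
sufficient condition for resilience. If a graph has large girth, and if for
every small set of vertices it has a $k$-coloring with a color to spare near
each of them, then it is $(\binom{k}{2}-1)$-resiliently $k$-colorable.

We go on to show that below this threshold the problem is also hard to
approximate. We give a reduction (Theorem~\ref{thm:reduction}) which sends
$3$-colorable graphs to graphs that are $(\binom{k}{2}-1)$-resiliently
$k$-colorable for all $k$ from $3$ up to any fixed bound. It sends graphs of
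sufficiently small independence ratio to graphs of independence ratio below any
fixed $\delta>0$. Its main ingredient is a graph product with one coordinate
for each independent set of a fixed graph of large girth. Each coordinate
supplies a different $3$-coloring, and for every small set of vertices one of
these colorings uses only two colors near each vertex of the set. We apply the
reduction to the hardness theorem of the recent preprint~\cite{OAI26}, and
conclude that for $r<\binom{k}{2}$ it is NP-hard to find an independent set of
$\delta n$ vertices in an $r$-resiliently $k$-colorable graph on $n$ vertices
(Theorem~\ref{thm:main}). For example, three colors are easy to achieve on
$3$-resiliently $3$-colorable graphs, while on $2$-resiliently $3$-colorable
graphs every constant number of colors is NP-hard to achieve.

The next two subsections describe earlier work. Section~\ref{sec:girth} gives
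the tool we use to remove short cycles. Section~\ref{sec:bounds} defines the
problem, proves the condition for resilience, and determines the threshold.
Section~\ref{sec:main} contains the product construction and the hardness of
approximation, and Section~\ref{sec:open} lists some open problems.

\subsection{Related work on resilience}

The closest work is that of Kun and Reyzin~\cite{KR14}. Besides the results
above, they note that every $3$-colorable graph is $(k-3)$-resiliently
$k$-colorable. Hardness of $k$-coloring $3$-colorable graphs therefore gives
hardness for $r \leq k-3$. That hypothesis was known only conditionally at the
time, and has now been proved~\cite{FMW26,OAI26}. However, $3$-colorability
alone cannot bring us near $\binom{k}{2}$. It guarantees no resilience when
$k=3$, and a balanced complete tripartite graph on $k+1$ vertices becomes
$K_{k+1}$ after only about $k^2/6$ additions.

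A parallel line of research studies instances in which small partial solutions
extend to full ones~\cite{AGK13,Got12,Jac15}. In particular, Ham and
Jackson~\cite{HJ16} show that for every $s$ it is NP-hard to distinguish graphs
that are not $3$-colorable from graphs in which every precoloring of $s$
vertices extends, provided it obeys a certain finite list of local conditions.
They prove such a statement for a wide class of constraint problems. For
resilience we need to control the local conditions, and in our instances they
are exactly those imposed by a forest. The negative instances of
Theorem~\ref{thm:main} are also much further from being colorable.

Our extension argument uses the recoloring step of Albertson~\cite{Alb98}. He
showed that in a $(k-1)$-colorable graph, any precoloring with $k$ colors of
vertices at pairwise distance at least $4$ extends to a $k$-coloring.

\subsection{Previous work on coloring}

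Khanna, Linial, and Safra~\cite{KLS00} proved that it is NP-hard to $4$-color a
$3$-colorable graph, and Barto, Bul\'in, Krokhin, and Opr\v{s}al~\cite{BBKO21}
raised this to five colors. Under the stronger promise that the graph maps
homomorphically to a fixed odd cycle, hardness of $3$-coloring is due to
Krokhin and Opr\v{s}al~\cite{KO19,KOWZ23}, and hardness of $4$-coloring to
Avvakumov et al.~\cite{AFOTW25}.

Two preprints from 2026 go much further. Fei, Minzer, and Wang~\cite{FMW26}
prove the $4$-to-$1$ conjecture with perfect completeness, and deduce that
coloring a $3$-colorable graph with any constant number of colors is NP-hard.
OpenAI~\cite{OAI26} proves that it is NP-hard even to find an independent set
of linear size in a $3$-colorable graph. Theorem~\ref{thm:main} uses the latter
result as a black box, and strengthens its promise from $3$-colorability to
resilient colorability.

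We borrow two further techniques. The first is the sparse incomparability
lemma, which descends from Erd\H{o}s's graphs of large girth and chromatic
number~\cite{Erd59}. Feder and Vardi~\cite{FV98} used it as a randomized
reduction. It was made deterministic by Matou\v{s}ek and Ne\v{s}et\v{r}il for
graphs, and by G.~Kun in general (see~\cite{GKun13}). The second is to analyze
an independent set in a product by separating the isolated vertices of each
fiber from the rest. This comes from Zhu's proof of the fractional Hedetniemi
conjecture~\cite{Zhu11}, and T\'oth~\cite{Toth11} applied it to independence
ratios.

\section{Removing short cycles}\label{sec:girth}

All graphs are finite and simple and have at least one vertex, and all
colorings are proper. We write $[N] = \{1,\dots,N\}$, $\alpha(G)$ for the size
of a largest independent set of $G$, and $\iota(G) = \alpha(G)/|V(G)|$ for the
\emph{independence ratio}. A \emph{homomorphism} from $H$ to $G$ is a map
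$V(H)\to V(G)$ which sends edges to edges.

Both of our reductions end with the following form of the sparse
incomparability lemma. It is essentially known (compare~\cite{GKun13}). We
include a proof because we need the conclusion about independent sets.

\begin{lemma}[removing short cycles]\label{lemma:girth}
Fix an integer $g \geq 3$ and a real $0<\varepsilon<1$. There is a
deterministic polynomial-time algorithm which, given a graph $H$, outputs a
graph $H'$ such that
\begin{enumerate}
\item[(a)] $H'$ has girth greater than $g$ and has a homomorphism to $H$;
\item[(b)] $\iota(H') \leq \iota(H) + \varepsilon$;
\item[(c)] for each $\ell \leq 1/\varepsilon$, if $H'$ is $\ell$-colorable then
so is $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h = 4g+4$, $C = h(h+1)^{2h}$, and $C' = (3C)^{1/(2h)}$. Choose a constant
$D_0 \geq 2$ such that
\begin{equation}\label{eq:D}
\varepsilon^2 D > C' D^{3/4} + 3g \qquad \text{for all } D \geq D_0.
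\end{equation}
Let $n = |V(H)|$, let $D$ be the least power of two with $D \geq \max(n,D_0)$,
and put $N = D^{2g}$ and $p = D/N$. The vertex set of $H'$ is $V(H) \times
[N]$. Its edges will be taken from the \emph{candidates} $\{(u,i),(v,j)\}$ with
$uv \in E(H)$ and $i,j \in [N]$, so projection to the first coordinate is a
homomorphism to $H$.

There are at most $Q = D^2N^2$ candidates, and $Q$ is a power of two. Label the
candidates by distinct elements of the field $\mathbb{F}_Q$, and fix a subset
of $\mathbb{F}_Q$ of size $pQ$. Pick a uniformly random polynomial of degree
less than $2h$ over $\mathbb{F}_Q$, and \emph{select} a candidate if the value
of the polynomial at its label lies in the fixed subset. Each candidate is
selected with probability $p$, and these events are $2h$-wise independent.

\emph{Short cycles}. Let $Z$ be the number of cycles of length at most $g$
formed by selected edges. Since $g \leq 2h$ and $nNp \leq D^2$,
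\[
\mathbb{E}\,Z \leq \sum_{j=3}^{g} (nN)^j p^j \leq g D^{2g} = gN.
\]

\emph{Distribution of edges}. Orient each edge $uv$ of $H$ arbitrarily. Let
$M_{uv}$ be the $N \times N$ matrix whose $(i,j)$ entry is $1-p$ if
$\{(u,i),(v,j)\}$ is selected, and $-p$ otherwise. For $M = M_{uv}$ we have
\[
\operatorname{tr}\big((MM^{\top})^h\big) = \sum_{i_1,j_1,\dots,i_h,j_h \in [N]}
\ \prod_{a=1}^{h} M(i_a,j_a)\,M(i_{a+1},j_a),
\]
where $i_{h+1}=i_1$. By $2h$-wise independence, a term has expectation zero
unless every entry that occurs in it occurs at least twice. Consider a term of
the latter kind, with $e \leq h$ distinct entries. Its expectation is at most
$p^e$ in absolute value, because $\mathbb{E}\,|M(i,j)|^q \leq p$ for $q \geq
2$. Its entries form a connected bipartite graph with $e$ edges, so its $2h$
indices take at most $e+1$ distinct values. There are thus at most
$N^{e+1}(h+1)^{2h}$ such terms, and
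\[
\mathbb{E}\operatorname{tr}\big((MM^{\top})^h\big)
\leq \sum_{e=1}^{h} (h+1)^{2h} N^{e+1} p^e \leq C N D^h.
\]
Let $W$ be the sum of these traces over the at most $D^2$ edges of $H$. Each
trace is nonnegative, and $\mathbb{E}\,W \leq C D^{2+2g+h} = C D^{3h/2}$.

\emph{The algorithm}. By Markov's inequality, some polynomial gives both $Z
\leq 3gN$ and $W \leq 3CD^{3h/2}$. There are $Q^{2h} = n^{O(1)}$ polynomials,
and $Z$ and $W$ can be computed exactly in polynomial time, so we find such a
polynomial by trying them all. We obtain $H'$ from its selected edges by
deleting one edge from each cycle of length at most $g$. This gives (a).

The operator norm of each $M_{uv}$ is at most $W^{1/(2h)} \leq C'D^{3/4}$.
Suppose $A,A' \subseteq [N]$ both have size at least $\varepsilon N$. The
number of edges of $H'$ between $\{u\}\times A$ and $\{v\} \times A'$ is then
at least
\[
p|A||A'| + \mathbf{1}_A^{\top} M_{uv} \mathbf{1}_{A'} - Z
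\geq N\big(\varepsilon^2 D - C'D^{3/4} - 3g\big),
\]
which is positive by~\eqref{eq:D}. Consequently, if $I$ is independent in $H'$,
then the vertices $u$ with $|I \cap (\{u\}\times[N])| \geq \varepsilon N$ form
an independent set of $H$. Hence $|I| \leq \alpha(H)N + \varepsilon nN$, which
is (b). For (c), give each $u$ a most frequent color of $\{u\} \times [N]$, and
apply the same statement to each color class.
\hfill $\square$
\end{proof}

Applying the lemma to a large complete graph recovers Erd\H{o}s's theorem that
there are graphs of arbitrarily large girth and arbitrarily small independence
ratio. We will use one such graph in Section~\ref{sec:main}.

\section{Resilient graph coloring and the exact threshold}\label{sec:bounds}

In this section we give a condition under which a graph is
$(\binom{k}{2}-1)$-resiliently $k$-colorable, and use it to classify all pairs
$k,r$.

\subsection{Problem definition and remarks}

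\begin{prob}[resilient coloring~\cite{KR14}]
A graph $G$ is \emph{$r$-resiliently $k$-colorable} if $G+F$ is $k$-colorable
for every set $F$ of at most $r$ new edges on $V(G)$. For fixed $k$ and $r$,
the task is to find a $k$-coloring of a graph promised to have this property.
\end{prob}

Our lower bounds all show that it is NP-hard to distinguish graphs which
satisfy the promise from graphs in which the object sought does not exist. This
implies hardness of the search problem, since one can run a search algorithm
for its stated time bound and check its output.

Resilience is not inherited under homomorphisms in general, which makes it
awkward to carry through a reduction. We work with the following property
instead.

\begin{definition}[loose colorability]
A graph $G$ is \emph{$t$-loosely $k$-colorable} if for every set $T$ of at most
$t$ vertices there is a $k$-coloring of $G$ with the following property: for
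each $x \in T$, one of the $k$ colors appears on no vertex at distance at most
$2$ from $x$.
\end{definition}

The coloring may depend on $T$, and the missing color may depend on $x$. A
$t$-loosely $k$-colorable graph is clearly $t'$-loosely $k'$-colorable whenever
$t' \leq t$ and $k' \geq k$.

\subsection{Observations}

\begin{obs}\label{obs:pullback}
If $G$ is $t$-loosely $k$-colorable and $H$ has a homomorphism to $G$, then $H$
is $t$-loosely $k$-colorable.
\end{obs}
\begin{proof}
Let $\pi$ be the homomorphism. Given $T \subseteq V(H)$, take the coloring $c$
of $G$ provided for $\pi(T)$. Since $\pi$ does not increase distances, $c \circ
\pi$ works for $T$.
\hfill $\square$
\end{proof}

\begin{obs}\label{obs:examples}
A $(k-1)$-colorable graph is $t$-loosely $k$-colorable for every $t$. A cycle
of length greater than $5t$ is $t$-loosely $3$-colorable.
\end{obs}
\begin{proof}
In the first case one color can be left unused. In the second, at most $5t$
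vertices lie within distance $2$ of $T$. Give some other vertex the third
color, and $2$-color the remaining path.
\hfill $\square$
\end{proof}

The last observation is the source of the number $\binom{k}{2}$ in our lower
bounds.

\begin{obs}\label{obs:forest}
For $k \geq 3$, every forest is $(\binom{k}{2}-1)$-resiliently $k$-colorable.
\end{obs}
\begin{proof}
Suppose a forest with $r$ added edges is not $k$-colorable. A minimal subgraph
which is not $k$-colorable has minimum degree at least $k$, and so has $q \geq
k+1$ vertices and at least $kq/2$ edges. At most $q-1$ of these edges belong to
the forest. Therefore
\[
r \geq \frac{(k-2)q}{2} + 1 \geq \frac{(k-2)(k+1)}{2} + 1 = \binom{k}{2}.
\]
\hfill $\square$
\end{proof}

\subsection{Upper and lower bounds}

We recall the upper bound with its short proof.

\begin{propn}[Kun and Reyzin~\cite{KR14}]\label{propn:upper}
If $r \geq \binom{k}{2}$, then an $r$-resiliently $k$-colorable graph has
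maximum degree less than $k$, and so can be $k$-colored greedily.
\end{propn}
\begin{proof}
A vertex together with $k$ of its neighbors can be completed to $K_{k+1}$ with
at most $\binom{k}{2}$ new edges.
\hfill $\square$
\end{proof}

For the lower bound, we show that in a loosely colorable graph of large girth,
the only constraints on the colors of a small set come from a forest.

\begin{lemma}[extending from a forest]\label{lemma:extend}
Let $G$ be a $3s$-loosely $k$-colorable graph of girth greater than $3s$. Then
every set $S$ of at most $s$ vertices is contained in a set $T$ such that
$G[T]$ is a forest and every $k$-coloring of $G[T]$ extends to a $k$-coloring
of $G$.
\end{lemma}
\begin{proof}
We may assume $S$ is nonempty. Start with $T = S$, and apply the following
rules for as long as possible.
\begin{enumerate}
\item If a vertex outside $T$ has at least two neighbors in $T$, add it to $T$.
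\item If two adjacent vertices outside $T$ each have a neighbor in $T$, add
both to $T$.
\end{enumerate}
Let $\kappa(T)$ be the number of components of $G[T]$. We claim that throughout
the process $G[T]$ is a forest and $|T| + 2\kappa(T) \leq 3s$. This holds at
the start. If it holds before a step, then $|T| \leq 3s-2$. The enlarged set
thus has at most $3s$ vertices, and it induces a forest by the girth
assumption. The step adds $j \in \{1,2\}$ vertices and at least $j+1$ edges. In
a forest the number of components is the number of vertices minus the number of
edges, so $\kappa(T)$ drops by at least one. This proves the claim.

Let $T$ be the final set, and let $R$ be the set of vertices outside $T$ with a
neighbor in $T$. Since neither rule applies, every vertex of $R$ has exactly
one neighbor in $T$, and $R$ is independent. Since $|T| \leq 3s$, there is a
$k$-coloring $c$ of $G$ such that for each $x \in T$ some color $a_x$ is absent
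within distance $2$ of $x$.

Now let $f$ be any $k$-coloring of $G[T]$. Color $T$ by $f$. For $y \in R$ with
neighbor $x \in T$, give $y$ the color $c(y)$ if $c(y) \neq f(x)$, and the
color $a_x$ otherwise. Color all remaining vertices by $c$.

Edges inside $T$, and edges with no end in $T \cup R$, are properly colored.
Every other edge has an end $y \in R$. Let $x$ be the neighbor of $y$ in $T$.
The edge $xy$ is properly colored, because if $y$ was recolored then $a_x \neq
c(y) = f(x)$. Any other neighbor $z$ of $y$ lies outside $T \cup R$ and keeps
the color $c(z)$. This color differs from $c(y)$, and it differs from $a_x$
because $z$ is within distance $2$ of $x$.
\hfill $\square$
\end{proof}

\begin{propn}\label{propn:criterion}
Let $k \geq 3$. A $3k^2$-loosely $k$-colorable graph of girth greater than
$3k^2$ is $(\binom{k}{2}-1)$-resiliently $k$-colorable.
\end{propn}
\begin{proof}
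Let $G$ be such a graph, and let $F$ be a set of fewer than $\binom{k}{2}$ new
edges. The set $S$ of their ends has size less than $k^2$. Take $T \supseteq S$
from Lemma~\ref{lemma:extend} with $s = k^2$. By Observation~\ref{obs:forest},
$G[T]+F$ has a $k$-coloring. This coloring extends to $G$, and the extension is
a $k$-coloring of $G+F$.
\hfill $\square$
\end{proof}

We apply this condition to two published hardness results.

\begin{fact}[Khanna, Linial, and Safra~\cite{KLS00}]\label{fact:kls}
It is NP-hard to distinguish $3$-colorable graphs from graphs that are not
$4$-colorable.
\end{fact}

\begin{fact}[Krokhin and Opr\v{s}al~\cite{KO19,KOWZ23}]\label{fact:ko}
For every fixed odd $q \geq 3$, it is NP-hard to distinguish graphs with a
homomorphism to the cycle $C_q$ from graphs that are not $3$-colorable.
\end{fact}

\begin{thm}\label{thm:threshold}
Fix $k \geq 3$ and $r \geq 0$. If $r < \binom{k}{2}$, it is NP-hard to
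distinguish $r$-resiliently $k$-colorable graphs from graphs that are not
$k$-colorable. Hence $k$-coloring $r$-resiliently $k$-colorable graphs is
NP-hard if $r < \binom{k}{2}$, and is solvable in polynomial time otherwise.
\end{thm}
\begin{proof}
The algorithm is Proposition~\ref{propn:upper}. For hardness, put $t = 3k^2$.
We first note that it is NP-hard to distinguish $t$-loosely $k$-colorable
graphs from graphs that are not $k$-colorable. For $k=3$, this follows from
Fact~\ref{fact:ko} with $q = 137 > 5t$ and Observations~\ref{obs:pullback}
and~\ref{obs:examples}. For $k \geq 4$, take an instance of Fact~\ref{fact:kls}
and add a clique of $k-4$ vertices adjacent to all of it. The result is
$(k-1)$-colorable in the positive case and not $k$-colorable in the negative
case, so Observation~\ref{obs:examples} applies.

Given an instance $H$ of this problem, construct $H'$ by
Lemma~\ref{lemma:girth} with $g = t$ and $\varepsilon = 1/k$. If $H$ is not
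$k$-colorable, neither is $H'$. If $H$ is $t$-loosely $k$-colorable, then so is
$H'$ by Observation~\ref{obs:pullback}. Since $H'$ has girth greater than $t$,
Proposition~\ref{propn:criterion} shows that it is $r$-resiliently
$k$-colorable for every $r<\binom{k}{2}$.
\hfill $\square$
\end{proof}

Table~\ref{table:classification} compares the theorem with the earlier bounds.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|c|c|c}
colors & NP-hard by \cite{KR14,FMW26} & NP-hard by Theorem~\ref{thm:threshold}
& in P by \cite{KR14}\\
\hline
$3$ & $r \leq 1$ & $r \leq 2$ & $r \geq 3$\\
$4$ & $r \leq 1$ & $r \leq 5$ & $r \geq 6$\\
$5$ & $r \leq 2$ & $r \leq 9$ & $r \geq 10$\\
$k \geq 4$ & $r \leq k-3$ & $r \leq \binom{k}{2}-1$ & $r \geq \binom{k}{2}$
\end{tabular}
\vspace{6pt}
\caption{The complexity of $k$-coloring $r$-resiliently $k$-colorable graphs.}
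\label{table:classification}
\end{table}

The same threshold governs the problem of recognizing resilient graphs.

\begin{corollary}
For fixed $k \geq 3$ and $r \geq 0$, deciding whether a graph is
$r$-resiliently $k$-colorable is NP-complete if $r < \binom{k}{2}$, and is in P
otherwise.
\end{corollary}
\begin{proof}
There are polynomially many sets $F$ of at most $r$ new edges, and a coloring
of each $G+F$ forms a certificate. Hardness is Theorem~\ref{thm:threshold}. If
$r \geq \binom{k}{2}$, reject any graph with a vertex of degree at least $k$.
For the remaining graphs, $G+F$ is $k$-colorable if and only if its subgraph
induced on the at most $2r$ ends of $F$ is, because the other vertices can be
colored greedily. This can be checked for every $F$ in polynomial time.
\hfill $\square$
\end{proof}

\section{NP-hardness of approximation below the threshold}\label{sec:main}

We now want negative instances with no large independent set, and positive
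instances which are resilient already for three colors. So we need to make an
arbitrary $3$-colorable graph loosely $3$-colorable, without knowing a coloring
and without creating large independent sets.

Let $B$ be a fixed graph, which we call the \emph{base}, and let
$Y_1,\dots,Y_m$ be a list of all its independent sets. For a graph $G$, define
the graph $P(B,G)$ on the vertex set $V(B) \times V(G)^m$ as follows. Two
vertices $(b,x_1,\dots,x_m)$ and $(b',x'_1,\dots,x'_m)$ are adjacent if $bb'
\in E(B)$ and, for every $i \in [m]$,
\begin{equation}\label{eq:product}
\begin{cases}
x_i = x'_i & \text{if $b \in Y_i$ or $b' \in Y_i$,}\\
x_i x'_i \in E(G) & \text{otherwise.}
\end{cases}
\end{equation}
With the second condition alone this would be the categorical product of $B$
and $m$ copies of $G$. The first condition holds coordinate $i$ constant along
all edges that meet $Y_i$, and this is what frees a color there.

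\begin{lemma}[completeness]\label{lemma:complete}
If $B$ has girth greater than $9t$ and $G$ is $3$-colorable, then $P(B,G)$ is
$t$-loosely $3$-colorable.
\end{lemma}
\begin{proof}
Let $c : V(G) \to \mathbb{Z}_3$ be a coloring. For each $i \in [m]$ define
\[
c_i(b,x_1,\dots,x_m) =
\begin{cases}
c(x_i) + 1 & \text{if } b \in Y_i,\\
c(x_i) & \text{if } b \notin Y_i.
\end{cases}
\]
Each $c_i$ is a coloring of $P(B,G)$. To see this, consider an edge lying over
$bb' \in E(B)$. As $Y_i$ is independent, it contains at most one of $b$ and
$b'$. If it contains one, then $x_i = x'_i$ and the two colors differ by $1$.
If it contains neither, the colors are $c(x_i)$ and $c(x'_i)$, and $x_ix'_i$ is
an edge of $G$.

Let $T$ be a set of at most $t$ vertices of $P(B,G)$. Let $U \subseteq V(B)$ be
the union of the balls of radius $2$ about the base coordinates of the vertices
of $T$. We claim that $B[U]$ is a forest. If not, take a shortest cycle in
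$B[U]$. Distances along a shortest cycle agree with distances in $B[U]$. Any
two vertices of one ball are within distance $4$ in $B[U]$, by way of its
center, so each ball contains at most $9$ vertices of the cycle. The cycle then
has length at most $9t$, contrary to the girth assumption.

One side of a bipartition of $B[U]$ is an independent set of $B$, say $Y_i$,
and it meets every edge of $B[U]$. Consider a walk of length at most $2$ in
$P(B,G)$ starting at $(b,x_1,\dots,x_m) \in T$. Its base coordinates form a
walk in $B[U]$. By~\eqref{eq:product}, coordinate $i$ equals $x_i$ along the
whole walk. So the coloring $c_i$ does not use the color $c(x_i)+2$ within
distance $2$ of $(b,x_1,\dots,x_m)$.
\hfill $\square$
\end{proof}

For soundness we add the coordinates one at a time. The point is that Zhu's
splitting of the fibers~\cite{Zhu11} handles both conditions
in~\eqref{eq:product} at once.

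\begin{lemma}[soundness]\label{lemma:sound}
For all graphs $B$ and $G$, we have $\iota(P(B,G)) \leq \iota(B) +
m\,\iota(G)$.
\end{lemma}
\begin{proof}
For $0 \leq j \leq m$, let $P_j$ be the graph on $V(B) \times V(G)^j$ defined
in the same way as $P(B,G)$, but with only the coordinates $i \leq j$. Thus
$P_0 = B$ and $P_m = P(B,G)$. It suffices to prove that $\iota(P_j) \leq
\iota(P_{j-1}) + \iota(G)$ for each $j \in [m]$.

Write the vertices of $P_j$ as pairs $(w,v)$ with $w \in V(P_{j-1})$ and $v \in
V(G)$. Each edge $ww'$ of $P_{j-1}$ is of one of two types. If its base edge
meets $Y_j$, then $(w,v)$ and $(w',v')$ are adjacent exactly when $v=v'$.
Otherwise they are adjacent exactly when $vv' \in E(G)$.

Let $I$ be an independent set of $P_j$. For $w \in V(P_{j-1})$, put
\[
I_w = \{v : (w,v) \in I\}, \qquad
J_w = \{v \in I_w : v \text{ has a $G$-neighbor in } I_w\}.
\]
The set $I_w \setminus J_w$ is independent in $G$, so $|I_w| \leq |J_w| +
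\alpha(G)$.

We claim that $J_w \cap J_{w'} = \emptyset$ for every edge $ww'$ of $P_{j-1}$.
Suppose $v$ lies in both sets. If the edge is of the first type, then $(w,v)$
and $(w',v)$ are adjacent members of $I$. If it is of the second type, choose a
neighbor $v' \in I_{w'}$ of $v$, which exists because $v \in J_{w'}$. Then
$(w,v)$ and $(w',v')$ are adjacent members of $I$. Both cases contradict the
independence of $I$.

So for each $v \in V(G)$, the set $\{w : v \in J_w\}$ is independent in
$P_{j-1}$. Summing over $v$ gives $\sum_w |J_w| \leq |V(G)|\,\alpha(P_{j-1})$,
and therefore
\[
|I| = \sum_w |I_w| \leq |V(G)|\,\alpha(P_{j-1}) + |V(P_{j-1})|\,\alpha(G).
\]
Dividing by $|V(P_j)| = |V(P_{j-1})|\,|V(G)|$ completes the proof.
\hfill $\square$
\end{proof}

The two lemmas give our reduction. Its proof uses no external hardness result.

\begin{thm}\label{thm:reduction}
Fix integers $K,g \geq 3$ and a real $0<\delta<1$. There are a constant
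$0<\eta<1/3$ and a deterministic polynomial-time algorithm which maps each
graph $G$ to a graph $G^*$ of girth greater than $g$, such that
\begin{enumerate}
\item[(a)] if $G$ is $3$-colorable, then $G^*$ is
$(\binom{k}{2}-1)$-resiliently $k$-colorable for every $k$ with $3 \leq k \leq
K$;
\item[(b)] if $\iota(G) < \eta$, then $\iota(G^*) < \delta$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $t = 3K^2$. By the remark after Lemma~\ref{lemma:girth}, we can fix a base
$B$ of girth greater than $9t$ with $\iota(B) \leq \delta/3$. Let $m$ be the
number of its independent sets, and put $\eta = \delta/(3m)$. These choices
depend only on $K$ and $\delta$, so $P(B,G)$ can be built in time polynomial in
the size of $G$. Let $G^*$ be the result of applying Lemma~\ref{lemma:girth} to
$P(B,G)$, with girth parameter $\max(g,t)$ and $\varepsilon = \delta/3$.

If $G$ is $3$-colorable, then $P(B,G)$ is $t$-loosely $3$-colorable by
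Lemma~\ref{lemma:complete}, and so is $G^*$ by Observation~\ref{obs:pullback}.
Hence for $3 \leq k \leq K$, the graph $G^*$ is $3k^2$-loosely $k$-colorable
and has girth greater than $3k^2$. Proposition~\ref{propn:criterion} gives (a).

If $\iota(G) < \eta$, then Lemmas~\ref{lemma:girth} and~\ref{lemma:sound} give
\[
\iota(G^*) \leq \iota(B) + m\,\iota(G) + \delta/3 < \delta,
\]
which is (b).
\hfill $\square$
\end{proof}

The source of hardness for this reduction is the following theorem, which we
quote from a preprint and do not reprove.

\begin{fact}[OpenAI~\cite{OAI26}]\label{fact:oai}
For every fixed $0<\eta<1/3$, it is NP-hard to distinguish $3$-colorable graphs
from graphs $G$ with $\iota(G) < \eta$.
\end{fact}

\begin{thm}[using Fact~\ref{fact:oai}]\label{thm:main}
Fix integers $K,g \geq 3$ and a real $0<\delta<1$. Given a graph on $n$
vertices with girth greater than $g$, it is NP-hard to distinguish the
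following cases.
\begin{description}
\item[Yes:] The graph is $(\binom{k}{2}-1)$-resiliently $k$-colorable for every
$k$ with $3 \leq k \leq K$.
\item[No:] Every independent set has fewer than $\delta n$ vertices.
\end{description}
In particular, for fixed $\ell \geq k \geq 3$ and $r \geq 0$, finding an
$\ell$-coloring of an $r$-resiliently $k$-colorable graph is NP-hard if $r <
\binom{k}{2}$, and is solvable in polynomial time otherwise.
\end{thm}
\begin{proof}
Take $\eta$ from Theorem~\ref{thm:reduction}, and apply the reduction to the
instances of Fact~\ref{fact:oai}. For the last sentence take $K = k$ and
$\delta = 1/\ell$. An $\ell$-colorable graph has an independent set of at least
$n/\ell$ vertices, so the negative instances are not $\ell$-colorable. The
algorithm is again Proposition~\ref{propn:upper}.
\hfill $\square$
\end{proof}

Most cases of the statement about $\ell$-coloring can also be derived without
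Fact~\ref{fact:oai}. For $k \geq 4$, it is NP-hard to distinguish $3$-colorable
graphs from graphs that are not $\ell$-colorable~\cite[Corollary~1.7]{FMW26},
and one can repeat the proof of Theorem~\ref{thm:threshold} on these instances
with $\varepsilon = 1/\ell$. For $k=3$ and $\ell=4$, one can do the same with
the result of~\cite{AFOTW25} in place of Fact~\ref{fact:ko}.

\section{Discussion and open problems}\label{sec:open}

Theorem~\ref{thm:threshold} completes the classification begun in~\cite{KR14}.
For fixed $k \geq 3$, and unless $\mathrm{P}=\mathrm{NP}$, resilience makes
$k$-coloring tractable only when it forces all degrees below $k$. Given
Fact~\ref{fact:oai}, allowing a constant number of extra colors does not move
this threshold.

Our reductions are polynomial only for fixed parameters, since the exponent $m$
in the size of $P(B,G)$ grows quickly as $\delta$ decreases. They therefore say
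little about algorithms that use many colors. Can $2$-resiliently $3$-colorable
graphs be colored efficiently with $n^{o(1)}$ colors, and would such an
algorithm give one for all $3$-colorable graphs?

We have also made no attempt to bound the degrees in our instances. Since the
algorithm at the threshold works by bounding the degree, it is natural to ask
for which maximum degrees the case $r = \binom{k}{2}-1$ remains NP-hard.

\end{document}
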